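# Confounding Certificates via Treatment Intent: Sharp Effect Bounds under Monotone Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational estimate of a treatment effect is only as credible as the analyst's control of unobserved confounding, whose strength is usually postulated. Plečko et al. recently proposed showing matched treated and untreated units to an expert, who names hidden variables on which they differ. Their theory explains why candidates get named, but leaves open what the answers imply about the causal effect. We show that the answers bound the confounding bias. Suppose that the expert can compare units on every hidden confounder, that treatment is monotone in these variables, and that each is stochastically increasing in its predecessors, as under a positive log-supermodular density. Then, for outcomes in $[0,1]$, the bias of the back-door estimate of the effect on the treated is at most the mean number of variables that are larger in the treated unit, minus the mean number that are larger in its match. The bound is sharp, has no sensitivity parameter or dimension factor, and needs no measurement of any hidden variable. It yields confidence intervals of minimax order for independently sampled pairs, and a set of variables that restores back-door validity. If the outcome is also monotone, the untreated population is log-supermodular and overlap holds, comparisons determine exactly which variables reduce bias.

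## 1 Introduction

Many causal questions must be answered from observational data, because experiments are too costly or cannot be run. The standard route is the back-door criterion [1], under which the effect of a treatment $X$ on an outcome $Y$ is obtained by adjusting for covariates $Z$. When some common causes $U$ are not recorded, the adjusted estimate is biased, and the data do not reveal by how much.

Plečko, Okanović, Hoefler and Bareinboim [2] observed that $U$ must be available to the decision-maker (DM) who assigns treatment. In their design, *confounder detection via treatment intent* (CDTI), the DM sees a treated unit $i$ and a matched untreated unit $j$, and reports variables on which $i$ exceeds $j$. We borrow their application from the intensive care unit (ICU).

**Example 1 (Mechanical ventilation).** In three ICU databases, back-door adjustment suggests that ventilation increases mortality among ventilated patients [2]. Applied to clinical notes, CDTI returns plausible hidden findings such as dyspnea and pleural effusion, yet adjusting for them does not significantly change the estimate. The analyst is left with three questions. How large can the bias be? Which findings are confounders? Would measuring them be enough?

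The last two questions are posed as open problems in [2]. The success probability studied there cannot settle them. If $d$ independent continuous findings have no bearing on treatment, a matched pair still produces an explanation with probability $1-2^{-d}$.

Our approach is to ask about each pair in both directions. Differences that arise by chance then cancel on average, and we show that what remains bounds the bias.

**Example 1 (Continued: reversing the question).** Suppose, for illustration, that the adjusted effect on mortality is $+0.10$, and that the physician lists on average $1.25$ findings that are worse in the *unventilated* patient. Under the assumptions of Section 2:

1. If on average $1.50$ findings are worse in the ventilated patient, the effect lies in $[-0.15,\,0.35]$.
2. If on average $1.31$ are worse, it lies in $[0.04,\,0.16]$, and confounding cannot explain the apparent harm.

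The analyst needs neither the values of the findings nor a model for their effect on mortality.

Our contributions, all for monotone treatment decisions and an expert who can compare the hidden confounders, are as follows.

(i) For conditionally increasing hidden variables, the net number of explanations is a sharp bound on the bias (Theorem 1). The stochastic dominance established in [2] is not enough for this: it allows constant bias with a net count of $\exp(-\Omega(d^{1/3}))$ (Example 2).

(ii) Under the same assumptions, one round of comparisons identifies a valid adjustment set. With overlap, it also bounds the bias left by smaller sets (Theorem 2). For a monotone outcome and a log-supermodular untreated population with overlap, we characterize the variables that reduce bias (Theorem 3).

(iii) Under the assumptions of (i), we determine up to constants the optimal length of a confidence interval based on $n$ independent pairs (Theorem 4).

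**Related work.** Sensitivity analysis for matched studies postulates a bound on the departure from randomization, in the worst case [3] or on average [4]. Here such a bound is measured. Monotonicity has been used to find the sign of confounding bias [5]. Rosenbaum and Silber [6] examine matched pairs qualitatively, and Guo and Zhao [7] select confounders by asking an expert about graphical structure. Our expert only compares units.

The closest mathematical results bound a distance by a sum of marginal shifts. This was done for monotone distributions relative to the uniform measure on the discrete [8] and continuous [9] cube. Duminil-Copin, Raoufi and Tassion [10, Remark 2.3] proved a corresponding variance inequality for dependent *binary* variables. We use the sequential quantile coupling of [10, 11]. The new step is Lemma 1, which compares conditional and marginal ranks and so handles arbitrary real-valued variables with constant one. Theorem 2(a) is related to known independence properties of positively dependent laws [12].

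## 2 Confounding Certificates via Treatment Intent

Let $X\in\{0,1\}$, let the potential outcomes $Y_{x_0},Y_{x_1}$ lie in $[0,1]$, and let $U=(U^{(1)},\dots,U^{(d)})$ have real coordinates, discrete or continuous. Write

$$p(z)=P(X=1\mid z),\qquad \pi(z,u)=P(X=1\mid z,u),\qquad \mu(z,u)=\mathbb E[Y_{x_0}\mid z,u].$$

The target is $\mathrm{ETT}=\mathbb E[Y_{x_1}-Y_{x_0}\mid X=1]$. Under *$Z$-matching*, $i$ is a random treated unit and $j$ is an independently drawn untreated unit with $Z_j=Z_i$. The back-door estimand is then $\mathrm{ETT}^{bd}=\mathbb E[Y_i-Y_j]$.

We first use the perfect extraction model of [2], in which the expert returns $C(i,j)=\{l:U_i^{(l)}>U_j^{(l)}\}$, a set of size $N(i,j)$. We also ask for $C(j,i)$. The *gap* of variable $l$ and the *net count* are

$$D_l=\mathbb E\,\operatorname{sgn}\big(U_i^{(l)}-U_j^{(l)}\big),\qquad \Gamma=\mathbb E[N(i,j)-N(j,i)]=\sum_{l=1}^d D_l .$$

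We write $D_l(z)$ and $\Gamma(z)$ for the same quantities given $Z_i=z$.

A law on a product of subsets of $\mathbb R$ is *conditionally increasing* in a given order if each coordinate has a conditional law, given the earlier ones, that is stochastically non-decreasing in them. Our assumptions are:

- **(A1)** $Y_{x_0}\perp X\mid Z,U$, and $0<p(Z)<1$.
- **(A2)** $\pi(z,u)$ is non-decreasing in $u$.
- **(A3)** For each $z$, the law $P(U\mid z)$ is conditionally increasing in some order, which need not be known.

(A1) and (A2) are the setting of [2]. (A3) holds in every order when $P(U\mid z)$ has a positive log-supermodular density, and log-supermodularity is the dependence condition of [2]. It also holds in any structural causal model

$$U^{(l)}\leftarrow f_l\big(Z,U^{(1)},\dots,U^{(l-1)},E_l\big)$$

whose noises $E_l$ are independent given $Z$ and whose mechanisms are non-decreasing in the earlier $U$'s. Such models may contain colliders and need not be log-supermodular.

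We state the main result first and then develop its ingredients. All proofs are in Appendix A.

**Theorem 1 (Confounding certificate).** *Under (A1)–(A3), every gap is non-negative, and*

$$\big|\mathrm{ETT}-\mathrm{ETT}^{bd}\big|\le\Gamma. \tag{1}$$

*The bound is sharp. Fix $\gamma\ge0$ and a law of $(Z,X,Y)$ with $Y$ binary and $0<p(Z)<1$, and put $y_1=\mathbb E[Y\mid X=1]$. Over all models with this law that satisfy (A1)–(A3) and $\Gamma\le\gamma$, the possible values of the ETT are exactly*

$$[\mathrm{ETT}^{bd}-\gamma,\ \mathrm{ETT}^{bd}+\gamma]\cap[y_1-1,\ y_1].$$

The second interval is Manski's assumption-free bound [13], which always has length one. The first shrinks to a point as the expert's lists become balanced.

### 2.1 $Z$-Matching

A gap concerns one variable at a time, whereas bias can come from any interaction among the $d$ variables. To connect the two, let $U,U'$ be independent draws from a law $Q$, and define the rank covariance

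$$G_l(f)=\mathbb E\big[f(U)\operatorname{sgn}(U^{(l)}-U'^{(l)})\big].$$

Call a set $S_0\subseteq[d]$ *initial* if $Q$ is conditionally increasing in an order that lists $S_0$ first. In a structural model as above, every ancestral set is initial. Under a positive log-supermodular density, every set is initial.

**Proposition 1 (Rank inequality).** *Let $S_0$ be initial for $Q$, let $S\supseteq S_0$, and let $\tilde U$ be a conditionally independent copy of $U$ given $U^{(S)}$. For every bounded non-decreasing $f$,*

$$\tfrac12\,\mathbb E\,|f(U)-f(\tilde U)|\le\sum_{l\notin S_0}G_l(f).$$

Taking $f=\pi(z,\cdot)$ and $S=\emptyset$ shows that a matched pair is nearly exchangeable when the net count is small.

**Proposition 2 (Distance from a randomized pair).** *Under (A1)–(A3), every function with $\psi(u,u')=-\psi(u',u)$ and $|\psi|\le1$ satisfies*

$$\big|\mathbb E[\psi(U_i,U_j)\mid Z_i=z]\big|\le\Gamma(z).$$

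*In particular, within each stratum $z$ and with ties counted as one half, every score $\varphi:\mathbb R^d\to\mathbb R$ for predicting treatment satisfies*

$$\mathrm{AUC}(\varphi(U))-\tfrac12\ \le\ \sum_{l=1}^d\Big(\mathrm{AUC}(U^{(l)})-\tfrac12\Big).$$

In the ICU example, no combination of hidden findings separates ventilated from unventilated patients by more than the sum of what the findings achieve separately. Equivalently, let $\omega$ be the probability that a given member of a pair is the treated one, given both patients' full covariates. A paired trial has $\omega=1/2$, and Proposition 2 gives $\mathbb E|2\omega-1|\le\Gamma$.

For binary $U$, inequality (1) also follows from stochastic dominance by a monotone coupling, since two distinct ordered binary vectors have coordinate sums at least one apart. This argument fails for graded findings, where a decisive difference can correspond to a tiny change in rank. Example 2 in Appendix B shows that dominance is then insufficient.

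### 2.2 Back-Door Validity

Let $\mathrm{ETT}^{bd}_S$ denote the estimand that adjusts for $(Z,U^{(S)})$. The next result uses only the gaps from the original $Z$-matched pairs.

**Theorem 2 (Validity of the enlarged adjustment set).** *Assume (A1)–(A3).*

*(a) If $S$ contains every $l$ with $D_l>0$, then $Y_{x_0}\perp X\mid Z,U^{(S)}$.*

*(b) If $P(X=1\mid Z,U^{(S)})\le1-\eta$ for some $\eta>0$, and $S_0\subseteq S$ is initial in every stratum, then*

$$\big|\mathrm{ETT}-\mathrm{ETT}^{bd}_S\big|\le\frac1\eta\sum_{l\notin S_0}D_l .$$

*When each $P(U\mid z)$ has a positive log-supermodular density, one may take $S_0=S$ for every $S$.*

Under log-supermodularity and a known overlap bound, the ICU analyst can therefore evaluate all $2^d$ data collection plans before carrying out any of them. It suffices to sort the findings by gap and record them until the remaining gaps have a small sum. The factor $1/\eta$ is necessary up to a factor of two (Example 3).

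### 2.3 Which Variables Are Confounders

A variable with a positive gap may be unrelated to the outcome. To detect this, we also show the expert two independent *untreated* units $j,j'$ from the same stratum, and define the *outcome gap*

$$H_l(z)=\tfrac12\,\mathbb E\big[(Y_j-Y_{j'})\operatorname{sgn}(U_j^{(l)}-U_{j'}^{(l)})\mid z\big].$$

Let $b_S(z)$ be the bias $\mathrm{ETT}^{bd}_S-\mathrm{ETT}$ computed within stratum $z$.

**Theorem 3 (Confounder criterion).** *Fix $z$ and assume (A1), (A2) and $\eta\le\pi\le1-\eta$ for some $\eta>0$. Assume also that $\mu(z,\cdot)$ is non-decreasing and that $P(U\mid z,X=0)$ has a positive log-supermodular density. Then, omitting $z$, for every $S$ and $l\notin S$,*

$$0\le b_S-b_{S\cup\{l\}}\le\min\{D_l,\ \eta^{-2}H_l\},\qquad b_\emptyset-b_{\{l\}}\ge D_lH_l .$$

*Hence adding $U^{(l)}$ reduces the bias of some adjustment set if and only if $D_lH_l>0$. Adjusting for all such variables removes the bias.*

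Log-supermodularity among the untreated is part of the condition used for $Z$-dominance in [2]. The notion of confounder here is the bias-based one discussed in [14], which includes useful proxies. In the ICU, a finding qualifies exactly when it tends to be worse in ventilated patients, and also worse in those unventilated patients who died.

### 2.4 Other Matching and Extraction Strategies

The certificate extends to the matching strategies of [2] that avoid exact matches, and to several imperfect experts.

**Proposition 3.** *Assume (A1)–(A3), let $i$ be a random treated unit, and count only hidden variables.*

*(a) **$\pi$-matching.** If $U$ is binary, matching on $p(Z)$ gives the same mean net count $\Gamma$.*

*(b) **$Z$-dominance.** Suppose $P(U\mid z,X=0)$ is stochastically non-increasing in $z$. If the untreated unit $j$ is chosen using only observed covariates, with $Z_j\ge Z_i$, the mean net count is at least $\Gamma$.*

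*(c) **Omissions and hallucinations.** Suppose that, in either order of presentation, the expert lists $l$ with probability $\alpha_l$ if the first unit is larger on $l$, and with probability $\beta_l$ otherwise. If $\alpha_l-\beta_l\ge\rho>0$ for all $l$, the mean reported net count is at least $\rho\Gamma$.*

*(d) **Single explanations.** Suppose each query returns an independent uniform element of $C(i,j)$. The number of further queries until the first answer recurs, set to zero for an empty list, has mean $N(i,j)$.*

*(e) **Tacit cues.** Suppose $P(U\mid z)$ has a positive log-supermodular density. Put $s_l(t)=P(U^{(l)}<t\mid z)-P(U^{(l)}>t\mid z)$ and $\lambda_{kl}(z)=\operatorname{Cov}(s_k(U^{(k)}),s_l(U^{(l)})\mid z)$. Then $D_k(z)\ge\lambda_{kl}(z)D_l(z)$.*

Part (c) describes an expert who is blinded to treatment, so that hallucinations cancel. In part (e), $\lambda_{kl}$ is one third of Spearman's correlation for continuous variables. If each cue that the physician cannot articulate has its own nameable marker with $\lambda_{kl}\ge\lambda>0$ in every stratum, the bias is at most $1+1/\lambda$ times the net count over nameable variables.

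## 3 Finite Samples

Suppose the analyst receives $n$ independent $Z$-matched pairs, each with its covariates, both outcomes and both lists. Let $\hat\tau$ and $\hat\Gamma$ be the sample means of $Y_i-Y_j$ and $N(i,j)-N(j,i)$. Call an interval *honest* if it covers the ETT with probability at least $0.9$ in every model with $d$ hidden variables satisfying (A1)–(A3).

**Theorem 4 (Optimal confidence intervals).** *The interval*

$$\hat\tau\pm\Big(\max\{\hat\Gamma,0\}+\frac{2.5(d+1)}{\sqrt n}\Big),$$

*intersected with $[-1,1]$, is honest and has expected length at most $\min\{2,\ 2\Gamma+12d/\sqrt n\}$. Conversely, for every $\gamma\ge0$, every honest interval has expected length at least*

$$\tfrac1{60}\min\{1,\ \gamma+d/\sqrt n\}$$

*in some model satisfying (A1)–(A3) with $\Gamma\le\gamma$. This holds even if the law of $(Z,X,Y)$ is known exactly.*

The interval uses only the lengths of the lists and does not need to know $\gamma$. No use of the variable names improves its worst-case order. If the lists never contain more than $K$ findings, the upper bound holds with $K$ in place of $d$.

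**Limitations and future work.** The results are theoretical and have not been tested with human experts. Assumptions (A1)–(A3) are substantive, and an expert who knows the treatment and rationalizes it may violate Proposition 3(c). Although (1) is sharp, it can be conservative or vacuous when many variables have positive gaps. The lower bound in Theorem 4 concerns independent pairs, so designs that revisit strata or units may do better. Finally, we do not know whether Theorem 2(b) holds with $S_0=S$ for every $S$ under (A3) alone.

# Supplementary Material

## A Proofs

A random vector is *associated* if any two bounded non-decreasing functions of it have non-negative covariance. We use two published facts.

- **(F1)** A vector of non-decreasing functions of independent real random variables is associated [15].
- **(F2)** A positive log-supermodular density on a product of open intervals and finite sets has log-supermodular marginals and conditionals [16], [12, Proposition 3.4]. Its conditional densities therefore have monotone likelihood ratios, so it is conditionally increasing in every order.

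Suppose $Q$ is conditionally increasing in the order $1,\dots,d$. Using the conditional quantile functions $\phi_l$ and independent uniform variables $\xi_l$, we can generate $U\sim Q$ by

$$U^{(l)}=\phi_l\big(U^{(1)},\dots,U^{(l-1)},\xi_l\big), \tag{2}$$

where $\phi_l$ is non-decreasing in all arguments. By (F1), $U$ is associated.

**Lemma 1.** *Let $(W,T)$ be associated, with $T$ real, and let $h(w,t)\in[0,1]$ be non-decreasing. Let $T'$ be a copy of $T$ independent of $(W,T)$, and let $\tilde T$ be a conditionally independent copy of $T$ given $W$. Put $G(h)=\mathbb E[h(W,T)\operatorname{sgn}(T-T')]$ and $\bar h(w)=\mathbb E\,h(w,T')$. Then*

$$\tfrac12\,\mathbb E|h(W,T)-h(W,\tilde T)|\le G(h),\qquad \mathbb E\big(h(W,T)-\bar h(W)\big)^2\le G(h).$$

*Proof.* First let $h=1_A$ for an upper set $A$, with sections $A_w$. Define the non-decreasing functions

$$q(w)=P(T'\in A_w),\qquad R(t)=P(T'<t)+\tfrac12P(T'=t).$$

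If $t\in A_w$ then $R(t)\ge1-q(w)$, and if $t\notin A_w$ then $R(t)\le1-q(w)$. Hence

$$\kappa(w,t):=1_A(w,t)\big(R(t)+q(w)-1\big)=\big(R(t)+q(w)-1\big)_+=\int_0^1 1\{R(t)>x\}\,1\{q(w)>1-x\}\,dx .$$

Applying association for each $x$ gives $\mathbb E\,\kappa(W,T)\ge\mathbb E\,\kappa(W,T')$.

We have $2R(t)-1=\mathbb E\operatorname{sgn}(t-T')$. Comparisons between two points of $A_w$ cancel by symmetry, so

$$\mathbb E\big[1\{T'\in A_w\}(2R(T')-1)\big]=q(w)(1-q(w)).$$

It follows that $2\,\mathbb E\,\kappa(w,T')=q(1-q)+q(2q-1)=q(w)^2$. Since $G(1_A)=\mathbb E[1_A(2R(T)-1)]$, expanding the square yields

$$G(1_A)-\mathbb E\big(1_A-q(W)\big)^2=2\,\mathbb E\,\kappa(W,T)-\mathbb E\,q(W)^2\ge0 .$$

This is the second claim for $1_A$. The first follows because its left side equals $\mathbb E\operatorname{Var}(1_A\mid W)\le\mathbb E(1_A-q(W))^2$.

For general $h$, write $h=\int_0^1 1\{h>s\}\,ds$. Both sides of the first inequality are integrals over $s$ of their values at the level sets. The second inequality follows from Jensen's inequality. ∎

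**Proof of Proposition 1.** By shifting and scaling, assume $f\in[0,1]$. Use (2) with $S_0$ listed first. Let $U^*$ be obtained by replacing the single variable $\xi_l$ with an independent copy.

The vectors $U$ and $U^*$ share their first $l-1$ coordinates $W$. Their $l$-th coordinates $T,\tilde T$ are conditionally independent copies given $W$. The later noises are shared, so by induction $T\ge\tilde T$ implies $U\ge U^*$, and $T\le\tilde T$ implies $U\le U^*$. Therefore

$$|f(U)-f(U^*)|=\big(f(U)-f(U^*)\big)\operatorname{sgn}(T-\tilde T).$$

Let $h(w,t)$ be the mean of $f$ when recursion (2) is continued from $(w,t)$. This function is non-decreasing, and $h(W,T)=\mathbb E[f(U)\mid W,T]$. Averaging over the later noises and applying Lemma 1,

$$\tfrac12\,\mathbb E|f(U)-f(U^*)|=\tfrac12\,\mathbb E|h(W,T)-h(W,\tilde T)|\le G(h)=G_l(f). \tag{3}$$

Now replace the noises $\xi_l$, $l\notin S_0$, one at a time. At the step for $l$, the two consecutive vectors have the joint law of $(U,U^*)$. The final vector is a conditionally independent copy of $U$ given $U^{(S_0)}$. The triangle inequality proves the claim for $S=S_0$.

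For general $S$, the left side of the claim equals $\int_0^1\mathbb E\operatorname{Var}(1\{f>s\}\mid U^{(S)})\,ds$, which cannot increase when $S$ grows. ∎

**Proof of Proposition 2.** Fix $z$ and omit it. The laws of $U_i$ and $U_j$ have densities $\pi/p$ and $(1-\pi)/(1-p)$ with respect to $Q=P(U\mid z)$. For independent $U,U'\sim Q$, antisymmetry gives

$$\mathbb E\,\psi(U_i,U_j)=\frac{\mathbb E[\pi(U)(1-\pi(U'))\psi(U,U')]}{p(1-p)}=\frac{\mathbb E[(\pi(U)-\pi(U'))\psi(U,U')]}{2p(1-p)}. \tag{4}$$

The choice $\psi=\operatorname{sgn}(u^{(l)}-u'^{(l)})$ shows that

$$G_l(\pi)=p(z)(1-p(z))\,D_l(z). \tag{5}$$

For general $\psi$, the absolute value of (4) is at most $\mathbb E|\pi(U)-\pi(U')|/(2p(1-p))$. By Proposition 1 and (5), this is at most $\Gamma(z)$. The AUC statement is the case $\psi=\operatorname{sgn}(\varphi(u)-\varphi(u'))$. ∎

**Proof of Theorem 1.** Equations (3) and (5) give $D_l(z)\ge0$. By (A1),

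$$\mathrm{ETT}^{bd}-\mathrm{ETT}=\mathbb E[\mu(Z_i,U_i)-\mu(Z_i,U_j)].$$

Apply Proposition 2 to $\psi(u,u')=\mu(z,u)-\mu(z,u')$ and average over $Z_i$ to obtain (1).

For sharpness, the ETT always lies in $[y_1-1,y_1]$, so it remains to attain every point of the intersection. Put $m(z)=P(Y=1\mid z,X=0)$ and $\bar m=\mathbb E[m(Z)\mid X=1]$, so that $\mathrm{ETT}^{bd}=y_1-\bar m$. Keep the law of $(Z,X)$. Draw $Y_{x_1}$ independently from $P(Y\mid z,X=1)$, and let $Y_{x_0}$ be Bernoulli with mean $m(z)$ among the untreated. For $t\in[0,1]$, complete the model with $d=1$ in one of two ways.

- Give $Y_{x_0}$ the mean $m(z)+t(1-m(z))$ among the treated, and set $U=Y_{x_0}$. Then $\Gamma=t(1-\bar m)$ and $\mathrm{ETT}=\mathrm{ETT}^{bd}-\Gamma$.
- Give $Y_{x_0}$ the mean $(1-t)m(z)$ among the treated, and set $U=1-Y_{x_0}$. Then $\Gamma=t\bar m$ and $\mathrm{ETT}=\mathrm{ETT}^{bd}+\Gamma$.

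(A1) holds because $U$ determines $Y_{x_0}$. (A2) holds because $U=1$ is at least as likely among the treated as among the untreated, and (A3) is automatic. Varying $t$ subject to $\Gamma\le\gamma$ covers the stated set. ∎

**Proof of Theorem 2.** (a) Since $D_l(z)\ge0$, equation (5) gives $G_l(\pi(z,\cdot))=0$ for all $l\notin S$ and almost every $z$. Fix such a $z$ and one $l\notin S$. Apply the second inequality of Lemma 1 with $T=U^{(l)}$ and with $W$ the other coordinates. It shows that $\pi$ almost surely equals a non-decreasing function of $W$.

This function has the same rank covariances as $\pi$, and $W$ is associated, so we may repeat the argument for each remaining $l\notin S$. Thus $\pi(Z,U)=P(X=1\mid Z,U^{(S)})$ almost surely. By (A1), the left side equals $P(X=1\mid Z,U,Y_{x_0})$, which proves the conditional independence.

(b) Write $B=(Z,U^{(S)})$ and $\pi_B=P(X=1\mid B)$. By (A1),

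$$\operatorname{Cov}(\pi,\mu\mid B)=\operatorname{Cov}(X,Y_{x_0}\mid B)=\pi_B(1-\pi_B)\big(\mathbb E[Y_{x_0}\mid B,X=1]-\mathbb E[Y_{x_0}\mid B,X=0]\big).$$

Hence

$$\mathrm{ETT}^{bd}_S-\mathrm{ETT}=\frac1{P(X=1)}\,\mathbb E\left[\frac{\operatorname{Cov}(\pi,\mu\mid B)}{1-\pi_B}\right].$$

Since $\mu\in[0,1]$, the covariance is at most $\frac12\mathbb E[|\pi(Z,U)-\pi(Z,\tilde U)|\mid B]$ in absolute value. Proposition 1 and (5) bound the absolute bias by

$$\frac{1}{\eta\,P(X=1)}\,\mathbb E\Big[p(Z)(1-p(Z))\sum_{l\notin S_0}D_l(Z)\Big]\le\frac1\eta\sum_{l\notin S_0}D_l .\qquad∎$$

**Lemma 2.** *If $Q$ has a positive log-supermodular density and $f,g$ are bounded and non-decreasing, then*

$$\operatorname{Cov}(f,g)\ge\operatorname{Cov}\big(\mathbb E[f\mid U^{(l)}],\,\mathbb E[g\mid U^{(l)}]\big)\ge G_l(f)\,G_l(g).$$

*Proof.* By (F2) and (2), the law given $U^{(l)}$ is associated. The law of total covariance then gives the first inequality.

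Both conditional means are non-decreasing functions of $U^{(l)}$, and they have the same rank covariances $G_l$ as $f$ and $g$. The second inequality is bilinear and unaffected by constants, so it suffices to check it for indicators of two upper rays, with probabilities $a\le b$. It then reads $a(1-b)\ge a(1-a)\,b(1-b)$, which is true. ∎

**Proof of Theorem 3.** Take all expectations and rank covariances under $Q=P(U\mid z,X=0)$. The treated law has density

$$r=\frac{\pi}{1-\pi}\cdot\frac{1-p}{p}$$

with respect to $Q$. This function is non-decreasing and lies in $[0,\eta^{-2}]$. By the definitions and (A1), $G_l(r)=D_l$ and $G_l(\mu)=H_l$. Moreover,

$$b_S=\mathbb E\big[r\,(\mu-\mathbb E[\mu\mid U^{(S)}])\big]=\mathbb E\operatorname{Cov}(r,\mu\mid U^{(S)}).$$

Let $W=U^{(S)}$ and $T=U^{(l)}$. By (F2), the conditional means of $r$ and $\mu$ given $(W,T)$ are non-decreasing. Let $\Delta r$ and $\Delta\mu$ be their increments between $(W,\tilde T)$ and $(W,T)$. The law of total covariance gives

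$$b_S-b_{S\cup\{l\}}=\tfrac12\,\mathbb E[\Delta r\,\Delta\mu].$$

The product is non-negative, and it is at most both $|\Delta r|$ and $\eta^{-2}|\Delta\mu|$. Lemma 1, after rescaling, gives $\frac12\mathbb E|\Delta r|\le D_l$ and $\frac12\mathbb E|\Delta\mu|\le H_l$. This proves the first claim.

For $S=\emptyset$, the difference is the middle term of Lemma 2, so it is at least $D_lH_l$. Finally, $b_{[d]}=0$, and dropping variables with $D_lH_l=0$ one at a time leaves the bias unchanged. ∎

**Proof of Proposition 3.** (a) The balancing property $X\perp Z\mid p(Z)$ implies that $U_j$ has the same marginal law as under $Z$-matching. For binary variables the net count of a pair is $\sum_lU_i^{(l)}-\sum_lU_j^{(l)}$, whose mean depends only on the marginal laws.

(b) Given the observed covariates, the two units are independent. The net count is non-increasing in $U_j$, and raising $Z_j$ makes $U_j$ stochastically smaller.

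(c) The mean reported net count is $\sum_l(\alpha_l-\beta_l)D_l$, and every $D_l$ is non-negative.

(d) The waiting time is geometric with success probability $1/N(i,j)$.

(e) Lemma 2 gives $G_k(\pi)=\operatorname{Cov}(\pi,s_k(U^{(k)}))\ge G_l(\pi)\,\lambda_{kl}$. Now apply (5). ∎

**Proof of Theorem 4.** *Upper bound.* The two variables $Y_i-Y_j\pm(N(i,j)-N(j,i))$ lie in $[-(d+1),d+1]$, and their means bracket the ETT by Theorem 1. By Hoeffding's inequality, each endpoint fails with probability at most $e^{-2.5^2/2}<0.05$. The length bound follows from $\mathbb E\max\{\hat\Gamma,0\}\le\Gamma+d/\sqrt n$.

*Lower bound in $\gamma$.* Put $\gamma'=\min\{\gamma,1\}$. Let $Z$ be constant and $X$ a fair coin. Let $U^{(1)}$ equal one for a fraction $\gamma'$ of the treated, and zero for all other units. Let the remaining coordinates be independent noise, and set $Y_{x_1}=0$. Then $\Gamma=\gamma'$.

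The choices $Y_{x_0}=0$ and $Y_{x_0}=U^{(1)}$ produce identical data, and their ETTs differ by $\gamma'$. An honest interval contains both with probability at least $0.8$, so its expected length is at least $0.8\gamma'$.

*Lower bound in $d/\sqrt n$.* Let $Z$ be uniform on $[0,1]$, and let $X$ be an independent fair coin. Divide $[0,1]$ into $J$ equal intervals. For each interval, independently draw the following structure, which is then a fixed part of the model.

1. Choose a uniformly random index $\ell\in[d]$.
2. Partition the other $d-1$ indices sequentially. After $t$ have been placed, the next starts a new block with probability $6/(t+6)$. Otherwise it joins the block of a uniformly chosen earlier index.

All variables in a block equal one standard normal variable. Given $Z$, these normals are independent of each other and of $(X,U^{(\ell)})$. Set $U^{(\ell)}=V+\xi$, where $\xi$ is independent and uniform on $(0,1)$, and $V$ is Bernoulli with mean $\frac12+\varepsilon X$ for some $0\le\varepsilon\le\frac14$. Let $Y_{x_0}=V$ and $Y_{x_1}=0$.

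Every such model satisfies (A1)–(A3), and all have the same law of $(Z,X,Y)$. The ETT is $-\frac12-\varepsilon$, and $\Gamma=0$ when $\varepsilon=0$.

Now average over the random structures. Given that the $n$ pairs fall in distinct intervals, their outcomes and lists are i.i.d., with a law that does not depend on their covariates. In one pair, the $d-1$ irrelevant comparisons form a Pólya urn: after $t$ comparisons of which $a$ favor $i$, the next favors $i$ with probability $(a+3)/(t+6)$. They are therefore exchangeable, and the number favoring $i$ has the mass function

$$g(a)=\frac{(a+1)(a+2)(d-a)(d-a+1)}{4\binom{d+4}{5}},\qquad -1\le a\le d .$$

There are no ties and $\ell$ is uniform. Hence, given $Y_j$ and $N(i,j)$, the list $C(i,j)$ is a uniform subset of that size, for every $\varepsilon$. So $(Y_j,N(i,j))$ is sufficient for $\varepsilon$.

The outcome $Y_j$ is a fair coin. Given $Y_j=y$, variable $\ell$ favors $i$ with probability $\theta=\theta_y+\varepsilon/2$, where $\theta_0=3/4$ and $\theta_1=1/4$. Thus $N(i,j)$ has the conditional mass function $\theta g(a-1)+(1-\theta)g(a)$. Writing $c=d-a$, the $\chi^2$-divergence of one pair from the case $\varepsilon=0$ is at most

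$$\varepsilon^2\sum_{a=0}^d\frac{(g(a)-g(a-1))^2}{g(a)+g(a-1)}=\frac{\varepsilon^2}{2\binom{d+4}{5}}\sum_{a=0}^d\frac{ac+d+1}{ac+d}\,(c-a)^2\le\frac{40\,\varepsilon^2}{(d+3)(d+4)} .$$

The last step bounds the ratio by $2$ and uses $\sum_a(c-a)^2=d(d+1)(d+2)/3$.

Take $\varepsilon=\min\{\frac14,\ d/(9\sqrt n)\}$. By Pinsker's inequality, the total variation distance between the two mixtures is at most $n^2/J+\sqrt{20n}\,\varepsilon/d$. This is at most $1/2$ for large $J$.

Under the mixture with $\varepsilon=0$, an honest interval therefore contains both $-\frac12$ and $-\frac12-\varepsilon$ with probability at least $1-0.1-0.1-0.5=0.3$. In some model with $\Gamma=0$, its expected length is thus at least $0.3\varepsilon\ge\frac1{30}\min\{1,d/\sqrt n\}$. Taking the larger of the two lower bounds completes the proof. ∎

## B Examples Supporting the Theory

If $U$ is associated and $\pi$ is non-decreasing, treated units stochastically dominate untreated ones. This is the conclusion that [2] establishes for $Z$-matching. The first example shows that it cannot replace (A3), even if (1) is weakened by a factor polynomial in $d$.

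**Example 2 (Stochastic dominance is not enough).** Let $Z$ be constant. Let $V$ consist of $r=2w^2$ blocks of $w$ independent fair bits, and let $L$ be one more independent fair bit. Let $n_a$ be the integer whose binary digits are block $a$, and put

$$K_a=2n_a+L,\qquad U=(V,K_1,\dots,K_r).$$

Then $d=2w^3+2w^2$, and $U$ is associated by (F1).

Call $V$ *typical* if its number of ones differs from $rw/2$ by less than $r/2$. By Hoeffding's inequality, this fails with probability at most $2e^{-w}$. Let $A$ be the upper set generated by the values of $U$ with $V$ typical and $L=1$.

Two comparable typical vectors differ in fewer than $r$ bits, so they agree on some block $a$. Comparing the coordinate $K_a$ shows that no point with $V$ typical and $L=0$ belongs to $A$. Hence $1_A=L$ outside an event of probability at most $2e^{-w}$.

The rank covariance of $L$ is zero with each bit of $V$, and is $2^{-w}/4$ with each $K_a$. Therefore $\sum_lG_l(1_A)\le3d\,2^{-w}$. Set $\pi=\frac14+\frac12 1_A$ and $Y_{x_0}=Y_{x_1}=1_A$. Then (A1) and (A2) hold. Identity (5) does not use (A3), and it gives

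$$\Gamma\le8d\,2^{-w}=\exp(-\Omega(d^{1/3})),\qquad\text{while}\qquad \mathrm{ETT}^{bd}-\mathrm{ETT}\to\tfrac12\quad\text{as } w\to\infty .$$

The failure comes from the common cause $L$, on which the expert makes no comparison. If $L$ is added to $U$, then (A3) holds and the gap of $L$ tends to $1/2$.

The second example shows that the overlap factor in Theorem 2(b) is needed.

**Example 3 (Adjusting for an instrument).** Let $Z$ be constant, let $U^{(1)},U^{(2)}$ be independent fair bits, and fix $0<\eta\le1/3$. Put $Y_{x_0}=U^{(2)}$ and

$$\pi(u)=\begin{cases}\eta,&u^{(1)}=0,\\ 1-2\eta(1-u^{(2)}),&u^{(1)}=1.\end{cases}$$

Assumptions (A1)–(A3) hold, with $P(X=1)=1/2$, $P(X=1\mid U^{(1)})\le1-\eta$ and $D_2=\eta$. Half of the treated have $U=(1,1)$, whereas every untreated unit with $U^{(1)}=1$ has $U^{(2)}=0$. Adjusting for $U^{(1)}$ alone therefore leaves a bias of exactly $1/2=D_2/(2\eta)$.
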